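# Non-clairvoyant Scheduling with Predictions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-machine *non-clairvoyant* scheduling with predictions, one minimizes the total completion time of jobs given only untrusted estimates of their sizes. Im, Kumar, Montazer Qaem, and Purohit introduced an error measure $\nu$ for this problem and gave robust randomized algorithms of cost $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)\nu$. We give a short, self-contained proof of their guarantees, both in expectation and with high probability. The argument rests on one inequality for the delay that a job causes another. It also makes the first guarantee deterministic and lowers the coefficient of $\nu$ to $O(1/\epsilon)$, which is optimal for that guarantee.

## 1 INTRODUCTION

A non-clairvoyant scheduler learns the size of a job only by finishing it. For total completion time on one machine, this ignorance costs a factor of two: *Shortest Job First* (SJF) is optimal when the sizes are known, and *Round-Robin* attains the best possible competitive ratio of 2 when they are not [13].

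Kumar, Purohit, and Svitkina [9] asked what can be gained from a prediction $\hat p_j$ of each size $p_j$. One wants an algorithm that is *consistent*, i.e., nearly optimal on correct predictions, and *robust*, i.e., competitive on all predictions. Im, Kumar, Montazer Qaem, and Purohit [8] quantified the ground between these extremes by the error
$$\nu=\mathrm{OPT}(\max\{p,\hat p\})-\mathrm{OPT}(\min\{p,\hat p\}),$$
where the maximum and minimum are taken job by job. For $n\ge2$ jobs and every sufficiently small $\epsilon>0$, they obtained randomized algorithms with the following guarantees.

**(A)** [8, Theorem 4] The expected cost is at most
$$\min\{O(1/\epsilon)\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+O(\epsilon^{-3}\log(1/\epsilon))\,\nu\}.$$

**(B)** [8, Theorem 3] With high probability, and also in expectation, the cost is at most
$$\min\{O(1)\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+2\,\mathrm{OPT}(Z)+O(\epsilon^{-2})\,\nu\}$$
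for a set $Z$ of at most $\epsilon^{-3}\log n$ jobs. (In their proof, $Z$ consists of the jobs that survive to the last round.)

In this article, we prove both statements from scratch.

### 1.1 The Need for a Simpler Proof

The algorithm of Reference [8] works in rounds. In each round it samples jobs to estimate the median remaining size, samples pairs to estimate a truncated error, and then decides whether to trust the predictions. Its analysis uses a surrogate error measure and fourteen lemmas, with much of the effort spent on not charging the same error in several rounds. We know of no other proof of (A) or (B).

It turns out that the algorithm never has to estimate the error. One deterministic schedule, with no parameters, is within $O(\nu+\sqrt{\nu\,\mathrm{OPT}})$ of the optimum. Robustness can then be added separately, without looking at the predictions.

### 1.2 Our Contributions

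(1) We prove (A) with a deterministic algorithm and error term $40\nu/\epsilon$. Reference [8] left both derandomization and a better dependence on $\nu$ as open questions. (Theorem 2)

(2) We prove (B) with error term $90\nu/\epsilon$ and $|Z|=O(\epsilon^{-1}\log(n/\epsilon))$. (Theorem 3 and Corollary 1)

(3) We observe that the lower bound instance of Reference [8] shows that the order $1/\epsilon$ in (1) is optimal. (Theorem 4)

The idea is as follows. We start the jobs in predicted order, allow each twice its predicted size, and keep those that outlast this allowance in a Round-Robin pool. Let $B(s)$ count the jobs with $\hat p_j\le s<p_j$. The cost beyond the predicted optimum is bounded by an integral that is *linear* in $B$, whereas $\nu$ dominates an integral that is *quadratic* in $B$. The AM–GM inequality connects the two.

For (A), we run Round-Robin slowly alongside this schedule. For (B), we run it at a constant rate, but only while the schedule has many more unfinished jobs than Round-Robin would have, or few jobs remain. In the first case the schedule is also far behind SJF, and its excess cost pays for the extra work. A single random sample detects these moments.

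### 1.3 Other Related Work

Accounting by pairwise delays goes back to Motwani et al. [13]. Sharing the machine with Round-Robin is due to Reference [9] and was generalized by Lindermayr and Megow [11]. We use the version with separate bookkeeping from Reference [8]. Writing the optimum as an integral over size thresholds is standard and is also used in Reference [3].

Our base schedule has several relatives. The closest is Predicted Multi-Level Feedback of Blue, Im, and Lindermayr [4], which places each job in a queue chosen by its prediction and is $(2+\epsilon)$-competitive when no size is overestimated. The Switch algorithm of Benomar and Perchet [2] has the same loop structure, interrupting Round-Robin to run a job when the level reaches that job's breakpoint. Benomar et al. [1] give a job a bounded period of exclusive processing, and Dell'Amico et al. [5] let jobs that outlive their estimates share the machine. Sampling jobs to choose between schedules appears in References [1, 6, 8]. What we add is the analysis in terms of $\nu$ and the switching rule for (B).

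Recent work [3, 10] shows that the best deterministic robustness at consistency $1+\epsilon$ is $\Theta(\epsilon^{-1/2})$. To our knowledge, no bound of the form $(1+\epsilon)\mathrm{OPT}+O_\epsilon(1)\nu$ is known for those algorithms.

### 1.4 Roadmap

Section 2 fixes notation and Section 3 describes the algorithms. Sections 4.1 and 4.2 prove (A), and Sections 4.3 and 4.4 prove (B). Section 5 contains the lower bound. The only result we use without proof is the Chernoff bound, which is stated in the appendix and needed only for (B).

## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Non-clairvoyant Scheduling

A set $J=\{1,\dots,n\}$ of jobs is available at time 0. Job $j$ completes once it has received $p_j\ge0$ units of processing, and only then is $p_j$ revealed. The predictions $\hat p_j\ge 0$ are known from the start, and the instance is fixed before any random choices are made. Preemption is free, and the machine may be shared among jobs. The *cost* of a schedule is the sum of the completion times, which equals the integral over time of the number of unfinished jobs. Integrals without limits range over $[0,\infty)$.

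Let $o(t)$ be the number of unfinished jobs at time $t$ under SJF. Finishing any $a$ jobs takes at least the sum of the $a$ smallest sizes, so
$$\text{every schedule has at least } o(t) \text{ unfinished jobs at time } t. \tag{1}$$
In particular, SJF is optimal. For a list $x$ of sizes, let $\mathrm{OPT}(x)$ be the cost of SJF and let $N_x(s)=|\{j: x_j>s\}|$. We write $\mathrm{OPT}$ and $N$ when $x=p$, and $\mathrm{OPT}(X)$ and $N_X$ when $x$ lists the true sizes of a set $X\subseteq J$.

Let $T(a)=a(a+1)/2$. Under SJF, the shorter job of each pair delays the longer. Exactly $T(N_x(s))$ pairs $i\le j$ have both sizes above $s$. Hence
$$\mathrm{OPT}(x)=\sum_{i\le j}\min\{x_i,x_j\}=\int T(N_x(s))\,ds\ \ge\ \frac12\int N_x(s)^2\,ds. \tag{2}$$
In particular, $\mathrm{OPT}(x)$ is non-decreasing in each $x_j$.

Round-Robin on a set $X$ processes the unfinished jobs of $X$ at equal rates. We call the amount that each of them has received the *level*. Level $s$ is reached at time $\int_0^s N_X$, and $N_X(s)$ jobs are then unfinished. Let $g(t)$ be the number of unfinished jobs at time $t$ under Round-Robin on $J$. Changing variables from time to level gives
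$$\int g(t)\,dt=\int N(s)^2\,ds\le 2\,\mathrm{OPT}. \tag{3}$$

### 2.2 Prediction Error

Let $u_j=\max\{p_j,\hat p_j\}$ and $\ell_j=\min\{p_j,\hat p_j\}$, so that $\nu=\mathrm{OPT}(u)-\mathrm{OPT}(\ell)$. Let
$$B(s)=|\{j:\hat p_j\le s<p_j\}|.$$
We need just two properties of $\nu$.

**Proposition 1.** *We have $\mathrm{OPT}(u)\le \mathrm{OPT}+\nu$ and $\int B(s)^2\,ds\le2\nu$.*

*Proof.* The first claim holds because $\mathrm{OPT}(\ell)\le\mathrm{OPT}$. A job counted by $B(s)$ has $\ell_j\le s<u_j$, so $N_u\ge N_\ell+B$. Therefore $T(N_u)-T(N_\ell)\ge T(B)\ge B^2/2$. Integrating and using (2) gives the second claim. □

## 3 ALGORITHM

### 3.1 Base Schedule

Number the jobs so that $\hat p_1\le\dots\le\hat p_n$.

> **ALGORITHM 1: Base Schedule**
>
> 1. For $j=1,\dots,n$:
>    - (a) Run Round-Robin on the unfinished jobs among $1,\dots,j-1$ until each has completed or has received $2\hat p_j$ units in total.
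>    - (b) Run job $j$ alone until it completes or has received $2\hat p_j$ units.
> 2. Run Round-Robin until all jobs are complete.

Let $f(t)$ be the number of unfinished jobs at time $t$ under Algorithm 1, and let $A=\int f$ be its cost.

### 3.2 Time Sharing

Our final algorithms divide the machine among up to three processes:

- the *base*, which is Algorithm 1;
- the *backup*, which is Round-Robin on $J$;
- the *monitor*, which is Round-Robin on a sample $S\subseteq J$.

Each process counts only the work that it has itself assigned to job $j$, and regards $j$ as finished when this count reaches $p_j$. Work assigned to a job that has really completed is spent idle, as is the share of a process with no jobs left. A job really completes no later than it finishes in any process, so $p_j$ is always revealed in time for this bookkeeping. Each process thus behaves exactly as it would alone, only more slowly.

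The *clock* $t$ is the amount of machine time given to the base so far. At clock $t$, the base, backup, and monitor share the machine in the proportions
$$1:r(t):\theta,$$
where $\theta\ge0$ is a constant and $r\ge0$ is a step function chosen online.

### 3.3 Main Algorithms

Fix $\epsilon\in(0,1]$.

> **ALGORITHM 2: Fixed Backup**
>
> Use $\theta=0$ and $r(t)=\epsilon/3$ for all $t$.

> **ALGORITHM 3: Monitored Backup**
>
> 1. Set $q=\epsilon/4$, $\theta=q/2$, and $k=24\ln(n/q)$.
> 2. Put each job in $S$ independently with probability $q$.
> 3. Let $m(t)$ be the number of jobs unfinished in the monitor at clock $t$. Set $h(t)=4m(t)/q$ if $m(t)\ge k$, and $h(t)=0$ otherwise.
> 4. Use $r(t)=1/2$ if $f(t)>h(t)$, and $r(t)=0$ otherwise.

Both $f(t)$ and $m(t)$ are known at clock $t$, and each changes at most $n$ times. So Algorithm 3 is well defined.

## 4 ANALYSIS

### 4.1 Cost of the Base Schedule

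Consider Algorithm 1 running alone. Let $D(i,j)$ be the processing that job $i$ has received when job $j$ completes; in particular, $D(j,j)=p_j$. The machine never idles, so $A=\sum_{i,j}D(i,j)$. Define
$$w(i,j)=\max\bigl\{0,\ \min\{p_i,2u_j\}-\hat p_i\bigr\}.$$

**Lemma 1.** *For all $i,j\in J$,*
$$D(i,j)\le \begin{cases} w(i,j)+\hat p_i & \text{if } i\le j,\\ w(i,j)+w(j,i) & \text{if } i>j.\end{cases}$$

*Proof.* At the end of iteration $j$, every unfinished job among $1,\dots,j$ has received exactly $2\hat p_j$ units, and no job has received more. If $j$ is still unfinished, then no job overtakes it until it completes: $j$ takes part in every Round-Robin step, and step (b) only lets a new job catch up. Thus $D(i,j)\le\max\{2\hat p_j,p_j\}\le 2u_j$, and so
$$D(i,j)\le\min\{p_i,2u_j\}\le w(i,j)+\hat p_i\qquad\text{for all } i,j.$$

It remains to show that $\hat p_i\le w(j,i)$ whenever $i>j$ and $D(i,j)>0$. In this case $j$ is unfinished after step (a) of iteration $i$, so $p_j>2\hat p_i$. Also $2u_i\ge2\hat p_i$ and $\hat p_j\le\hat p_i$. Hence $w(j,i)\ge 2\hat p_i-\hat p_j\ge\hat p_i$. □

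**Theorem 1.** *For every $\delta\in(0,1]$, we have $A\le(1+\delta)\mathrm{OPT}+10\nu/\delta$.*

*Proof.* The number $w(i,j)$ is the length of the interval $\{s:\hat p_i\le s<p_i,\ u_j>s/2\}$. Therefore $\sum_{i,j}w(i,j)=\int B(s)N_u(s/2)\,ds$. Moreover, $\sum_{i\le j}\hat p_i=\mathrm{OPT}(\hat p)\le\mathrm{OPT}(u)$ by (2). Summing Lemma 1 over all $i,j$ gives
$$
\begin{aligned}
A&\le \mathrm{OPT}(u)+2\int B(s)\,N_u(s/2)\,ds\\
&\le \mathrm{OPT}(u)+\frac\delta4\int N_u(s/2)^2\,ds+\frac4\delta\int B(s)^2\,ds &&\text{(AM–GM)}\\
&\le (1+\delta)\,\mathrm{OPT}(u)+\frac4\delta\int B(s)^2\,ds &&\text{(by (2))}\\
&\le (1+\delta)(\mathrm{OPT}+\nu)+\frac{8\nu}{\delta}. &&\text{(Proposition 1)}
\end{aligned}
$$
Finally, $1+\delta\le2/\delta$. □

Algorithm 1 does not depend on $\delta$, so optimizing over $\delta$ gives $A\le \mathrm{OPT}+O(\nu+\sqrt{\nu\,\mathrm{OPT}})$.

### 4.2 Deterministic Guarantee

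By clock $t$, the backup has received $b(t)=\int_0^t r$ units of machine time. At most $\min\{f(t),g(b(t))\}$ jobs are then really unfinished. Advancing the clock by $dt$ takes real time $(1+r+\theta)\,dt\le(1+\theta)(1+r)\,dt$. Hence the cost $\mathrm{ALG}$ of either time-sharing algorithm satisfies
$$\mathrm{ALG}\le(1+\theta)\int(1+r(t))\min\{f(t),g(b(t))\}\,dt. \tag{4}$$
Substituting $db=r\,dt$ and using (3), we also have
$$\int r(t)\,g(b(t))\,dt\le2\,\mathrm{OPT}. \tag{5}$$

**Theorem 2.** *For every $\epsilon\in(0,1]$, the deterministic Algorithm 2 has cost at most*
$$\min\Bigl\{\frac8\epsilon\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+\frac{40}{\epsilon}\,\nu\Bigr\}.$$

*Proof.* Here $\theta=0$ and $r=\epsilon/3$. By (4) and (5), $\mathrm{ALG}\le2(1+1/r)\mathrm{OPT}\le(8/\epsilon)\mathrm{OPT}$. By (4) and Theorem 1 with $\delta=r$,
$$\mathrm{ALG}\le(1+r)A\le(1+r)^2\,\mathrm{OPT}+\frac{10(1+r)}{r}\,\nu\le(1+\epsilon)\mathrm{OPT}+\frac{40}{\epsilon}\,\nu.\qquad\square$$

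This proves (A).

### 4.3 Accuracy of the Monitor

We turn to Algorithm 3. Let
$$M=\frac{2k}{q}=\frac{192}{\epsilon}\ln\frac{4n}{\epsilon}.$$

**Lemma 2.** *With probability at least $1-2q^4/n^3$, both of the following hold:*

(i) *$h(t)\ge2g(t)$ for every $t$ with $g(t)\ge M$;*

(ii) *$\int h\le64\,\mathrm{OPT}$.*

*Proof.* For a fixed $s$, the variable $N_S(s)$ is binomial with mean $qN(s)$. Consider the two implications
$$N(s)\ge M\ \Rightarrow\ N_S(s)\ge qN(s)/2,\qquad\qquad N_S(s)\ge k\ \Rightarrow\ N_S(s)\le2qN(s).$$
By the Chernoff bound (Theorem 5), the first fails with probability at most $e^{-k/4}$. The second fails with probability at most $e^{-k/6}$, as we see by taking $\mu'=\max\{qN(s),k/2\}$. There are at most $n$ distinct nonempty sets $\{j:p_j>s\}$. So both implications hold for all $s$, except with probability at most $2ne^{-k/6}=2q^4/n^3$. Assume that they do.

(i) Let $s$ be the level at time $t$ of Round-Robin running alone on $J$. Then $t=\int_0^sN$ and $N(s)=g(t)\ge M$. As $N$ is non-increasing, the first implication applies on all of $[0,s]$ and gives $\int_0^sN_S\ge qt/2$. At clock $t$ the monitor has received $qt/2$ units of machine time, so its level is at most $s$. Thus $m(t)\ge N_S(s)\ge qg(t)/2\ge k$, and $h(t)=4m(t)/q\ge2g(t)$.

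(ii) While the monitor's level rises by $ds$, the clock advances by $(2/q)N_S(s)\,ds$. By the second implication and (2),
$$\int h(t)\,dt=\frac8{q^2}\int_{\{s:\,N_S(s)\ge k\}}N_S(s)^2\,ds\le32\int N(s)^2\,ds\le64\,\mathrm{OPT}.\qquad\square$$

### 4.4 Guarantees with Constant Robustness

**Theorem 3.** *Let $\epsilon\in(0,1]$, and let $Z$ consist of the $\min\{n,\lfloor M\rfloor\}$ largest jobs. With probability at least $1-1/n^3$, and also in expectation, Algorithm 3 has cost at most*
$$\min\Bigl\{80\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+\frac23\,\mathrm{OPT}(Z)+\frac{90}{\epsilon}\,\nu\Bigr\}.$$

*Proof.* Note that $q\le1/4$ and $1+\theta\le9/8$. Suppose first that the conclusions of Lemma 2 hold.

*Robustness.* When $r(t)=0$, the integrand in (4) is at most $f(t)\le h(t)$. When $r(t)=1/2$, it is at most $3r(t)g(b(t))$. By Lemma 2(ii) and (5),
$$\mathrm{ALG}\le\tfrac98(64+6)\,\mathrm{OPT}\le79\,\mathrm{OPT}. \tag{6}$$

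*Consistency.* By (1), we have $f\ge o$ and $g\ge o$. We claim that for every $t$,
$$r(t)f(t)\le f(t)-o(t)+\tfrac12\,o(t)\,\mathbf 1[o(t)\le M]. \tag{7}$$
If $r(t)=0$ or $o(t)\le M$, this follows from $f\ge o$. Otherwise $g(t)\ge o(t)>M$, and the switching rule and Lemma 2(i) give $f(t)>h(t)\ge2g(t)\ge2o(t)$. Then $f(t)/2\le f(t)-o(t)$, which proves (7).

SJF processes the jobs of $Z$ last, so $\int o\cdot\mathbf 1[o\le M]=\mathrm{OPT}(Z)$. Integrating (7) therefore gives $\int rf\le A-\mathrm{OPT}+\frac12\mathrm{OPT}(Z)$. By (4) and Theorem 1 with $\delta=q$,
$$
\begin{aligned}
\mathrm{ALG}&\le(1+q/2)\bigl(2A-\mathrm{OPT}+\tfrac12\mathrm{OPT}(Z)\bigr)\\
&\le(1+q/2)\bigl((1+2q)\mathrm{OPT}+20\nu/q+\tfrac12\mathrm{OPT}(Z)\bigr)\\
&\le(1+3q)\mathrm{OPT}+\tfrac23\mathrm{OPT}(Z)+90\nu/\epsilon.
\end{aligned}\tag{8}
$$
Inequalities (6) and (8) give the high-probability statement.

*Expectation.* For every sample, (4) gives $\mathrm{ALG}\le\frac98\cdot\frac32A\le 2n\,\mathrm{OPT}$, because $A\le n\sum_jp_j\le n\,\mathrm{OPT}$. The samples for which Lemma 2 fails thus contribute at most $(2q^4/n^3)\cdot2n\,\mathrm{OPT}\le q\,\mathrm{OPT}$ to the expected cost. Adding this to (6) and (8), and recalling that $4q=\epsilon$, completes the proof. □

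For all sufficiently small $\epsilon$ and all $n\ge2$, we have $M\le\epsilon^{-3}\log n$. So Theorem 3 proves (B). It also recovers Corollary 1 of Reference [8], with a smaller error term.

**Corollary 1.** *Let $\epsilon>0$ be sufficiently small and let $n\ge2$. Suppose that $\mathrm{OPT}(X)\le\epsilon\,\mathrm{OPT}$ for every set $X$ of at most $\epsilon^{-3}\log n$ jobs. Then Algorithm 3 with parameter $\epsilon/3$ has cost at most $\min\{80\,\mathrm{OPT},\ (1+\epsilon)\mathrm{OPT}+270\nu/\epsilon\}$, with probability at least $1-1/n^3$ and in expectation.*

*Proof.* In Theorem 3 we now have $|Z|\le(576/\epsilon)\ln(12n/\epsilon)\le\epsilon^{-3}\log n$. Hence $\frac23\mathrm{OPT}(Z)\le\frac{2\epsilon}3\mathrm{OPT}$. □

## 5 LOWER BOUND

Theorem 6 of Reference [8] rules out an error coefficient of $O(1/\epsilon^{1-\gamma})$ for small $\gamma>0$. The same instance and argument, with a different choice of $n$, match our Theorem 2 up to a constant factor.

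**Theorem 4.** *Let $0<\epsilon\le1/4$. If a randomized algorithm has expected cost at most $(1+\epsilon)\mathrm{OPT}+c\,\nu$ on every instance, then $c\ge\frac1{8\epsilon}-\frac32$.*

*Proof.* Take $n=\lfloor1/(2\epsilon)\rfloor$ jobs, all predicted to have size 1. One job, chosen uniformly at random, has size 2, and the others have size 1. Then $\nu=1$ and $\mathrm{OPT}=T(n)+1$.

Fix the algorithm's random bits, and number the jobs in the order in which it completes them when all sizes are 1. Suppose that job $i$ is the long one. The run is unchanged until $i$ has received one unit, so no job $j>i$ completes before then. Define $D$ for this run as in Section 4.1. Every $j>i$ has $D(i,j)+D(j,i)\ge2$, whichever of the two jobs completes first. Every other pair of distinct jobs has mutual delay at least 1, and under SJF all mutual delays equal 1. So the cost is at least $\mathrm{OPT}+n-i$.

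Averaging over $i$ and the random bits gives
$$c\ \ge\ \frac{n-1}2-\epsilon\,(T(n)+1)\ \ge\ \Bigl(\frac1{4\epsilon}-1\Bigr)-\Bigl(\frac1{8\epsilon}+\frac12\Bigr).\qquad\square$$

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

Both guarantees of Reference [8] follow from one estimate for a deterministic schedule, combined with time sharing. The predictions and the error enter only through that estimate, and randomness is used only to make the robustness independent of $\epsilon$. A natural next question is whether the error term $O(\nu/\epsilon)$ can be achieved together with the robustness $O(\epsilon^{-1/2})$ of References [3, 10]. Extensions to weights and release times would also be of interest.

## A APPENDIX

### A.1 Concentration Bounds

**Theorem 5 (Chernoff Bound; see References [7, 12]).** *Let $X$ be a sum of independent $\{0,1\}$-valued random variables, with $\mathbb E X=\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.*
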